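# Twin Cubes Are the Only Obstruction to Distribution-Free Validation of Bradley–Terry Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

When utilities vary freely across contexts, finitely many pairwise comparisons cannot certify that a ranking orders models by mean utility (Anonymous, 2026). Which restrictions on the utilities remove this obstacle? We answer this question for Bradley–Terry comparisons with known temperature and an arbitrary unknown context distribution. For measurability, we assume that the context space or the utility class is countable. We introduce a shattering condition, called a twin cube, and prove that a class containing exact twin cubes of length $d$ needs $\Omega(\sqrt d)$ comparisons to distinguish the mean utilities they represent. Conversely, if the class has no approximate twin cube of length $d$ for those means, then $\widetilde O(d)$ comparisons suffice, with other parameters fixed. Both exponents are optimal. This determines the critical margin for validating ranking error in every such class. For convex classes, the size of the largest inversion can be validated exactly when the utility differences are learnable. We also construct a nonconvex class whose ranking error can be validated at every positive margin, although no fixed, uniformly convergent family of outcome tests separates its opposite rankings.

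## 1 Introduction

A leaderboard built from pairwise comparisons is often meant to order models by their utility averaged over users and tasks. The paper *Validating Rankings from Pairwise Comparisons* (Anonymous, 2026) asks whether fresh comparisons can confirm such an ordering. It calls an error metric *statistically justifiable* if a bounded number of comparisons separates small error from large error. Its Proposition 2 shows that ranking error fails this requirement for unrestricted utilities, even with a positive margin between the models. Its Theorem 1 shows that Lipschitz functions of finitely many test expectations satisfy it.

These results leave open what happens when the utilities are restricted. Learnability is an obvious sufficient condition, but it is not necessary. Suppose that the utility difference between two models is either $0$ or $1$, in an arbitrary pattern across contexts. The pattern cannot be learned, yet the pooled win rate reveals its mean. Adding one suitable constant function to this class makes the mean impossible to estimate. Thus the usual measures of class complexity cannot answer the following question:

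*For which utility classes, and at which margins, can a reported ranking be validated?*

We study validators that know the utility class and the Bradley–Terry temperature and must work for every context distribution. We assume throughout that the context space or the class is countable. Our contributions are as follows.

1. We extend the no-free-lunch bound to every class containing long *twin cubes*. These are two product families of utility values on the same contexts, with matching average win probabilities at each context (Theorem 1).
2. We prove that this lower bound can be extended no further. If approximate twin cubes of length $d$ are absent, a test exists with sample size nearly linear in $d$ and polynomial in the other parameters (Theorem 2). This gives the exact critical margin of each class (Theorem 3). The dependence on $d$ in both bounds is optimal up to logarithms (Proposition 1).
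3. We compute the critical margin for two models with unrestricted utilities (Corollary 1). For convex classes, we show that validating the size of the largest inversion is equivalent to learnability (Corollary 2).
4. We show that the finite-test theorem has no converse, even if finite families are replaced by uniformly convergent ones. The counterexample has two models and applies to tests chosen from the reported ranking alone (Theorem 4).

The results concern sample size, and our validator is not claimed to be computationally efficient. Section A reviews earlier work, and Section B contains the proofs.

## 2 Problem Setup

There are $M\ge2$ models and a context space $\mathcal X$. Write $V=[0,1]^M$. Norms and distances are in the sup norm unless marked otherwise.

**Utility classes.** A utility class $\mathcal H$ is a nonempty set of measurable maps $u:\mathcal X\to V$. A *population* consists of some $u\in\mathcal H$ and any distribution $\mathcal D$ on $\mathcal X$. Its *mean* is $m=\mathbb E_{x\sim\mathcal D}[u(x)]$, and its target ranking sorts $m$ in decreasing order. We assume that $\mathcal X$ or $\mathcal H$ is countable. This serves only to make one finite-valued map in Section B.2 measurable.

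**Comparison data.** Fix $\beta>0$ and set
$$F_{ab}(v)=\frac1{1+e^{-\beta(v_a-v_b)}},\qquad F(v)=(F_{ab}(v))_{a<b}.$$
Then $\|F(v)-F(v')\|\le\frac\beta2\|v-v'\|$. A comparison consists of a context $x\sim\mathcal D$, an independent pair $(a,b)\sim\Pi$, and an outcome $y\sim\mathrm{Ber}(F_{ab}(u(x)))$. The law $\Pi$ is known, and $\pi:=\min_{a\ne b}\Pi(a,b)>0$. For a finitely supported probability measure $\mu$ on $V$, write
$$m(\mu)=\mathbb E_{v\sim\mu}[v],\qquad F(\mu)=\mathbb E_{v\sim\mu}[F(v)].$$

With two models, we specify examples by the *gap* $g=u_a-u_b\in[-1,1]$, taking $u=(\frac{1+g}2,\frac{1-g}2)$. Model $a$ then wins with probability $(1+\psi(g))/2$, where $\psi(g)=\tanh(\beta g/2)$.

### 2.1 Error Metrics and Twin Cubes

We use the definition of Anonymous (2026) with ranking-only access. A metric $f(\sigma,m)$ is *justifiable* over a set of populations if, for all $\varepsilon,\gamma>0$ and $\delta\in(0,1)$, some validator with a finite sample size has the following guarantee. For every population in the set and every reported ranking $\sigma$, with probability at least $1-\delta$, it accepts if $f\le\varepsilon$ and rejects if $f\ge\varepsilon+\gamma$.

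We consider two metrics.

**Ranking error.** This is the fraction of pairs that $\sigma$ misorders. Near ties already prevent its validation, so we impose a margin. Let $\operatorname{sep}(m)=\min_{a\ne b}|m_a-m_b|$. The *critical margin* $\Delta^\star(\mathcal H)$ is the infimum of the $\Delta>0$ for which ranking error is justifiable over populations with $\operatorname{sep}(m)\ge\Delta$.

**Inversion gap.** This is the least utility tolerance under which $\sigma$ makes no mistake:
$$f_{\rm inv}(\sigma,m)=\max_{\sigma\text{ ranks }a\text{ above }b}(m_b-m_a)_+.$$
We study it over all populations, without a margin.

Both metrics are governed by the following structure.

**Definition 1 (Twin cubes).** *A $(d,\eta)$-twin in $\mathcal H$ consists of contexts $x_1,\dots,x_d$, not necessarily distinct, and finitely supported probability measures $\mu_j^0,\mu_j^1$ on $V$, such that:*

*(T1) $\|F(\mu_j^0)-F(\mu_j^1)\|\le\eta$ for every $j$.*

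*(T2) For each $\omega\in\{0,1\}$ and each $(v_1,\dots,v_d)\in\prod_j\operatorname{supp}\mu_j^\omega$, some $u\in\mathcal H$ satisfies $\|u(x_j)-v_j\|\le\eta$ for every $j$.*

*The twin has length $d$ and means $m^\omega=\frac1d\sum_jm(\mu_j^\omega)$. It is exact if $\eta=0$.*

Condition (T2) says that the class shatters the same contexts in two ways. Condition (T1) says that one comparison at a context barely distinguishes the two ways.

**Definition 2 (Confusion set).** *The set $\Gamma(\mathcal H)\subseteq V\times V$ consists of all limits of the pairs of means of $(d_k,\eta_k)$-twins with $d_k\to\infty$ and $\eta_k\to0$.*

Finally, a test *distinguishes* $R_0,R_1\subseteq V$ with error $\delta$ if it outputs $\omega$ with probability at least $1-\delta$ on every population whose mean lies in $R_\omega$.

## 3 Failure of Validation and Its Converse

### 3.1 Twin Cubes Prevent Validation

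**Theorem 1 (Twin-cube lower bound).** *Suppose that $\mathcal H$ contains a $(d,\eta)$-twin with means $m^0,m^1$, and let $r>0$. If a test using $n$ comparisons distinguishes the closed balls of radius $\eta+r$ around $m^0$ and $m^1$ with error $\delta$, then*
$$\delta\ \ge\ \frac12-\frac{n^2}{2d}-\big(\beta+\cosh(\beta/2)\big)\eta\sqrt n-2Me^{-2dr^2}.$$

The proof follows the collision argument of Anonymous (2026). We draw a utility function at random from one of the two cubes. Until a context repeats, the observations have almost the same law under both choices. For fixed $r$ and $\delta<1/2$, exact twins therefore force $n=\Omega(\sqrt d)$.

### 3.2 Nothing Else Prevents Validation

Twin cubes give a very special kind of lower bound, in which utilities are independent across contexts and both worlds share one context distribution. A general lower bound could use correlated utilities, such as codewords, and could choose the context distribution together with the utility function. Our main result shows that every such construction forces twin cubes to be present.

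**Theorem 2 (Converse).** *Let $R_0,R_1\subseteq V$ be nonempty, compact and convex. Let $\eta\in(0,1)$, $\delta\in(0,1/2)$, and let $d\ge50M/\eta^2$ be an integer. Suppose that no $(d,\eta)$-twin in $\mathcal H$ has $\operatorname{dist}(m^\omega,R_\omega)\le\eta$ for both $\omega$. Then $R_0$ and $R_1$ can be distinguished with error $\delta$ using at most*
$$C\,\frac{dM^6L^2}{\pi^2\eta^6}\log\frac1\delta\quad\text{comparisons},\qquad L=\log\frac{dM(1+\beta)}{\pi\eta},$$
*where $C$ is an absolute constant.*

The proof compares two ways of gaining information about a pair of indistinguishable priors. After many outcomes have been observed, the two posteriors predict nearly the same win probabilities. They continue to do so when a much smaller number of utility values is also revealed.

We then count the partial twin cubes that remain consistent with the revealed values. While the predictions agree, each revealed value destroys a fixed fraction of them in expectation. If there is no twin of length $d$, the count starts at $\exp(\widetilde O(d))$, so agreement cannot last.

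Together, the two theorems give a characterization.

**Theorem 3 (Characterization of justifiability).** *For every utility class $\mathcal H$ as in Section 2:*

*(i) With $\sup\emptyset=0$,*
$$\Delta^\star(\mathcal H)=\sup\Big\{\min_{\omega}\operatorname{sep}(m^\omega):\ (m^0,m^1)\in\Gamma(\mathcal H),\ m^0\text{ and }m^1\text{ order some pair oppositely}\Big\}.$$
*At every positive margin below $\Delta^\star(\mathcal H)$, deciding whether a reported ranking is correct has worst-case error at least $1/2$ for every sample size.*

*(ii) The inversion gap is justifiable if and only if $m^0-m^1$ is a constant vector for every $(m^0,m^1)\in\Gamma(\mathcal H)$.*

Part (i) makes no claim at the critical margin itself.

**Dependence on the length.** The lower bound grows as $\sqrt d$ and the upper bound nearly as $d$. Both behaviors occur.

**Proposition 1 (Both exponents are attained).** *Fix $M=2$, $\beta$ and $\Pi$. There are compact convex sets $R_0,R_1$, a constant $\eta>0$, and, for each $k\ge2$, two finite classes with the following properties.*

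*(i) Each class contains a $(k,0)$-twin with means in the interiors of $R_0,R_1$.*

*(ii) In each class, every $(d,\eta)$-twin with means within $\eta$ of $R_0,R_1$ has $d=O(k)$.*

*(iii) Distinguishing $R_0,R_1$ with error $1/3$ takes $O(\sqrt k)$ comparisons in the first class and at least $k-3$ in the second.*

**Unrestricted utilities.** The characterization also gives the best margin for a distribution-free no-free-lunch bound.

**Corollary 1.** *Let $\mathcal X$ be countably infinite and let $\mathcal H$ contain all maps $\mathcal X\to V$. Then*
$$\Gamma(\mathcal H)=\{(m(\mu^0),m(\mu^1)):F(\mu^0)=F(\mu^1)\}.$$
*For two models,*
$$\Delta^\star(\mathcal H)=\max_{0\le t\le1}\frac{\psi(t)-t\psi(1)}{\psi(t)+\psi(1)}.$$

This value is asymptotic to $\beta^2/48$ as $\beta\to0$ and tends to $1/2$ as $\beta\to\infty$. The margin in the proof of Anonymous (2026), which fixes a nonatomic context distribution, behaves as $\beta^2/96$ and $1/8$ respectively.

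## 4 The Relationship between Validation, Learning, and Test-based Metrics

### 4.1 Convex Classes

A real-valued class *$\alpha$-shatters* $x_1,\dots,x_k$ if there are levels $r_i$ such that, for each $s\in\{\pm1\}^k$, some member $f$ satisfies $s_i(f(x_i)-r_i)\ge\alpha$ for all $i$. The supremum of such $k$ is the fat-shattering dimension $\operatorname{fat}_\alpha$. Its finiteness at all scales is the classical criterion for distribution-free learnability (Kearns and Schapire, 1994; Alon et al., 1997). Write $\mathcal H_{ab}=\{u_a-u_b:u\in\mathcal H\}$.

**Corollary 2 (Convex classes).** *If $\mathcal H$ is convex, the inversion gap is justifiable if and only if $\operatorname{fat}_\alpha(\mathcal H_{ab})<\infty$ for all $a\ne b$ and $\alpha>0$.*

For this metric, the no-free-lunch phenomenon thus extends from the class of all utilities to every convex class with unlearnable utility differences. The class of $\{0,1\}$-valued gaps shows that convexity cannot be dropped.

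### 4.2 Justifiability without Uniformly Convergent Tests

In that example, validation is achieved by a single test, the pooled win rate. One might expect a sufficiently rich family of tests to work whenever validation is possible. This is false.

Call a family $\Phi$ of $[-1,1]$-valued functions of one comparison *uniformly convergent* if
$$\sup_{\mathcal P}\ \mathbb E\sup_{\phi\in\Phi}\Big|\frac1n\sum_{i=1}^n\phi(z_i)-\mathbb E_{\mathcal P}\phi\Big|\longrightarrow0,$$
where $\mathcal P$ ranges over all distributions of a comparison and the $z_i$ are independent draws from $\mathcal P$. Finite families qualify. So do the multicalibration tests for a fixed predictor, finitely many bins, and groups of finite VC dimension.

**Theorem 4 (Fixed tests are incomplete).** *Fix $M=2$, $\beta$ and $\Pi$. There are a class $\mathcal H$ on a countable context space and a number $\Delta>0$ such that:*

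*(i) The inversion gap is justifiable, and ranking error is justifiable at every positive margin.*

*(ii) For every uniformly convergent $\Phi$ and every $\varepsilon>0$, there are two populations with the same context distribution and mean gaps $\Delta$ and $-\Delta$ whose comparison laws satisfy*
$$\sup_{\phi\in\Phi}|\mathbb E_{\mathcal P^+}\phi-\mathbb E_{\mathcal P^-}\phi|\le\varepsilon.$$

For a fixed reported ranking, the ranking errors of these two populations are $0$ and $1$. Ranking error at margin $\Delta$ is therefore justifiable without being a sup-norm Lipschitz function of the expectations of any uniformly convergent family. The theorem does not cover tests built from a predictor trained on data from the same population.

## A Related Work

Anonymous (2026) introduces statistical justifiability and is the closest work. Its Propositions 2 and 3 use gap distributions with equal win rates and different means, and Definition 1 and Theorem 1 generalize that construction. Gölz et al. (2025) show that one comparison per user need not identify the alternative with the highest mean utility. Aiyer and Shao (2026) prove that $\Theta(\log(1/\Delta))$ repeated comparisons per context are necessary and sufficient at margin $\Delta$. These results leave the variation of utilities across contexts unrestricted. We keep one comparison per sampled context and determine which restrictions suffice.

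Fat-shattering characterizes uniform convergence (Alon et al., 1997). Aiyer et al. (2026a,b) relate it to the evaluability of metrics defined by test families. Those metrics are built from linear functionals of the observation law, whereas a mean utility gap is nonlinear in that law. Estimation or testing with fewer samples than learning is studied by Kong and Valiant (2018) and Blais et al. (2021). Barber (2020) proves limits on distribution-free inference for binary regression. Polyanskiy and Wu (2019) use duality to show that Le Cam's lower bounds are tight in several functional estimation problems. Shattering of one set by two classes appears in Hu and Peale (2023). We are not aware of an earlier characterization of the classes for which mean-utility rankings can be validated.

The proof of Theorem 2 borrows four ideas. The minimax reduction to two priors is classical (Le Cam, 1973). Conditioning on a random number of coordinates comes from the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). Counting shattered structures follows Pajor (1985) and Alon et al. (1997). The projection argument that controls their means is from Blackwell (1956). Theorem 4 uses the partial concept classes of Alon et al. (2021) and an entropy bound of Rudelson and Vershynin (2006).

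## B Omitted Technical Details and Proofs

### B.1 Proof of Theorem 1

Let $\mathcal D$ be the law of $x_J$ for $J$ uniform in $[d]$. In world $\omega$, draw $v_j\sim\mu_j^\omega$ independently and select a corresponding $u$ from (T2). By Hoeffding's inequality, the population mean is within $\eta+r$ of $m^\omega$, except with probability $2Me^{-2dr^2}$. The test's average error over the two worlds is thus at most $\delta+2Me^{-2dr^2}$.

We bound the total variation between the worlds, even when the sampled indices $J$ are revealed.

First, generate outcomes from $v_J$ in place of $u(x_J)$. Each logit changes by at most $2\beta\eta$. Bernoulli laws whose logits differ by $t$ have KL divergence at most $t^2/8$. By Pinsker's inequality, this changes each world by at most $\beta\eta\sqrt n/2$ in total variation.

Next, redraw $v_J$ independently for every comparison. The two experiments can be coupled to agree unless an index repeats. This changes each world by at most $n^2/(2d)$.

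The samples are now independent, with win probabilities $F(\mu_J^\omega)$. Each such probability $p$ satisfies $p(1-p)\ge1/(4\cosh^2(\beta/2))$. By (T1), the KL divergence between the worlds is at most $4\eta^2\cosh^2(\beta/2)$ per comparison.

The original total variation is therefore at most
$$\frac{n^2}d+\big(\beta+\sqrt2\cosh(\beta/2)\big)\eta\sqrt n.$$
The average error of any test is at least $(1-\mathrm{TV})/2$, which proves the claim. □

### B.2 Proof of Theorem 2

Set
$$\theta=\eta/5,\qquad\Lambda=\sqrt{2M},\qquad\rho=\frac\theta{6\Lambda}.$$
Here $\Lambda$ is the Euclidean diameter of $V\times V$. Divide $V$ into $q=\lceil(1+\beta)/\theta\rceil^M$ equal cubic cells. Let $Q$ be the set of their centers, and let $[v]\in Q$ be the center of the cell containing $v$. Then
$$\|v-[v]\|\le\theta,\qquad\|F(v)-F([v])\|\le\theta/2.\tag{1}$$
Let $K_\omega=\{m\in V:\operatorname{dist}(m,R_\omega)\le2\theta\}$ and $K=K_0\times K_1$. These sets are compact and convex.

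Fix contexts $x_1,\dots,x_N$ with $N\ge1/\rho$. Define the finite pattern sets
$$H^\omega=\Big\{h=([u(x_i)])_{i\le N}:\ u\in\mathcal H,\ \tfrac1N\textstyle\sum_ih_i\in K_\omega\Big\},$$
and assume for now that both are nonempty.

For a product distribution $\nu=\nu^0\otimes\nu^1$ on $H^0\times H^1$, let $\nu_i^\omega$ be the law of $h_i^\omega$. Call $\nu$ *matched* if
$$\|F(\nu_i^0)-F(\nu_i^1)\|\le2\theta\tag{2}$$
for all but at most $\rho N$ indices $i$.

**Lemma 1 (Matching cannot persist).** *Draw $(h^0,h^1)\sim\nu$ and, independently, independent uniform indices $i_1,i_2,\ldots\in[N]$. Let $\nu^{(j)}$ be the conditional law of $(h^0,h^1)$ given $(i_l,h^0_{i_l},h^1_{i_l})_{l\le j}$. Under the hypothesis of Theorem 2,*
$$\sum_{j\ge0}\mathbb P(\nu^{(j)}\text{ is matched})\le\frac{d\log(Nq^{2M^2})}{\rho^2}.$$

*Proof.* Every $\nu^{(j)}$ is again a product distribution. We define a potential and show that it falls at each matched step.

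**The potential.** A *branch* of length $\ell$ is a sequence $(e_l,A_l^0,A_l^1)_{l\le\ell}$, where $e_l\in[N]$ and the $A_l^\omega\subseteq Q$ are nonempty sets of size at most $M^2$. We require that there be probability measures $\mu_l^\omega$ on $A_l^\omega$ such that
$$\|F(\mu_l^0)-F(\mu_l^1)\|\le4\theta\quad\text{for all }l,\tag{3}$$
$$\operatorname{dist}_2\Big(\sum_{l\le\ell}z_l,\ \ell K\Big)\le2\theta\ell+\Lambda\sqrt\ell,\qquad z_l:=(m(\mu_l^0),m(\mu_l^1)).\tag{4}$$
The empty sequence is a branch.

A nonempty set $G^\omega\subseteq H^\omega$ *realizes side $\omega$* of the branch if every element of $\prod_lA_l^\omega$ equals $(h_{e_l})_l$ for some $h\in G^\omega$. A pair $(G^0,G^1)$ *shatters* the branch if each set realizes its side.

No branch of length $d$ is shattered by $(H^0,H^1)$. Indeed, by (1) and (3), it would give a $(d,\eta)$-twin. By (4) and $\Lambda/\sqrt d\le\theta$, the means of this twin would be within $3\theta$ of $K_0,K_1$, and hence within $\eta$ of $R_0,R_1$.

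Let $\Psi_j$ count the branches of length less than $d$ shattered by the supports of the two factors of $\nu^{(j)}$. Supports only shrink, so $\Psi_j$ is nonincreasing. There are at most $Nq^{2M^2}$ choices for each entry of a branch, and hence
$$1\le\Psi_j\le(Nq^{2M^2})^d.\tag{5}$$

**Useful indices.** Condition on the first $j$ steps and suppose that $\nu^{(j)}$ is matched. Abbreviate it to $\nu$, and let $G^\omega$ be the support of $\nu^\omega$. Fix a counted branch $S$ of length $\ell$, together with measures satisfying (3) and (4).

Put $s=\sum_lz_l$. Choose $y\in K$ so that $\ell y$ is the Euclidean projection of $s$ onto $\ell K$. Write $s-\ell y=D\lambda$, where $\lambda$ is a unit vector if $D>0$ and $\lambda=0$ if $D=0$. By convexity,
$$\langle\lambda,y'-y\rangle\le0\quad\text{for every }y'\in K.$$

Let $w_i=(m(\nu_i^0),m(\nu_i^1))$. The average of the $w_i$ lies in $K$, by the definition of $H^\omega$ and convexity. The numbers $\langle\lambda,w_i-y\rangle$ therefore have nonpositive average, and each is at least $-\Lambda$. It follows that
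$$\langle\lambda,w_i-y\rangle\le\theta\tag{6}$$
for at least a fraction $\theta/(\theta+\Lambda)\ge3\rho$ of the indices. Call $i$ *useful for $S$* if both (2) and (6) hold. At least $2\rho N$ indices are useful for $S$.

**Survival gives an extension.** Suppose that $i$ is useful for $S$, and that $S$ remains shattered with probability at least $1-\rho$ when $(h_i^0,h_i^1)$ is revealed. Let $B^\omega$ be the set of $c\in Q$ for which $\{h\in G^\omega:h_i=c\}$ realizes side $\omega$ of $S$. Then $\nu_i^\omega(B^\omega)\ge1-\rho$.

Conditioning $\nu_i^\omega$ on $B^\omega$ changes each coordinate of its $m$ and $F$ values by at most $\rho$. By Carathéodory's theorem, the conditioned values are also attained by a measure $\mu^\omega$ on a set $A^\omega\subseteq B^\omega$ of size at most $M+\binom M2+1\le M^2$.

Append $(i,A^0,A^1)$ to $S$. The new sequence is shattered by $(G^0,G^1)$, by the definition of $B^\omega$. It satisfies (3), since $2\theta+2\rho\le4\theta$. For $z=(m(\mu^0),m(\mu^1))$, inequality (6) gives $\langle\lambda,z-y\rangle\le\theta+\rho\Lambda\le2\theta$. Consequently,
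$$\begin{aligned}\|s+z-(\ell+1)y\|_2^2&\le D^2+4\theta D+\Lambda^2\\&\le\big(2\theta(\ell+1)+\Lambda\sqrt\ell\big)^2+\Lambda^2\\&\le\big(2\theta(\ell+1)+\Lambda\sqrt{\ell+1}\big)^2.\end{aligned}$$
So (4) holds too, and the new sequence is a shattered branch. Its length cannot be $d$, so it is counted by $\Psi_j$.

**Counting.** Distinct pairs $(S,i)$ give distinct extensions. Thus at most $\Psi_j$ useful pairs have survival probability at least $1-\rho$. At least $(2\rho N-1)\Psi_j\ge\rho N\Psi_j$ useful pairs remain. For each of these, revealing index $i$ destroys $S$ with probability greater than $\rho$.

Averaging over the uniform next index shows that the conditional expectation of $\Psi_{j+1}$ is at most $(1-\rho^2)\Psi_j$. By Jensen's inequality, $\log\Psi_j$ falls by at least $\rho^2$ in conditional expectation at every matched step. Summing and using (5) proves the lemma. □

For $v\in V^N$, let $P_v$ be the law of $Y=(Y_1,\dots,Y_N)$, where the $Y_i=(a_i,b_i,y_i)$ are independent comparisons generated from the vectors $v_i$. Put
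$$\mathcal V^\omega=\{v\in V^N:([v_i])_i\in H^\omega\},\qquad k=\big\lceil2d\rho^{-2}\log(Nq^{2M^2})\big\rceil.$$

**Lemma 2 (Any two priors can be distinguished).** *Let $P^\omega$ be a finite mixture of laws $P_v$ with $v\in\mathcal V^\omega$. Then*
$$\kappa:=\sum_{\mathbf y}\min\{P^0(\mathbf y),P^1(\mathbf y)\}\le\frac{16k\log q}{\rho^2\pi^2\theta^2N}.$$

*Proof.* Draw a uniform world $W\in\{0,1\}$, then $v$ from the mixing distribution of $P^W$, and then $Y\sim P_v$. Put $N'=\lceil\rho N/2\rceil$. Independently of these and of each other, draw the following auxiliary variables:

- a uniform ordering $s_1,\dots,s_N$ of $[N]$;
- a uniform $t\in\{0,\dots,N'-1\}$ and a uniform $j\in\{0,\dots,k-1\}$;
- uniform indices $i_1,\dots,i_k\in[N]$.

Let $T=\{s_1,\dots,s_t\}$ and $Z=(W,[v_{i_1}],\dots,[v_{i_j}])$. All conditional laws below are also conditional on the auxiliary variables. For $i\notin T$, let $\bar p_i$ be the law of $Y_i$ given $Y_T$. Let $p_i^\omega$ be its law given $Y_T$ and $Z$, on the event $W=\omega$.

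**Revealed values barely affect predictions.** The entropy of $Z$ is at most $k\log q$. By the chain rule,
$$\sum_{t=0}^{N'-1}I(Z;Y_{s_{t+1}}\mid Y_{s_1},\dots,Y_{s_t})\le k\log q.$$
Pinsker's inequality therefore gives
$$\sum_{\omega}\mathbb E\big[\mathrm{TV}(p^\omega_{s_{t+1}},\bar p_{s_{t+1}})^2\mid W=\omega\big]\le\frac{k\log q}{N'}.\tag{7}$$

**Coupling the worlds.** Define a subprobability measure $\mathbb M$ as follows. Draw the auxiliary variables as above. Give each value $\mathbf y$ of $Y_T$ the weight $\min_\omega P^\omega(Y_T=\mathbf y)$. Then draw $v^0$ and $v^1$ independently from their posteriors given $Y_T=\mathbf y$ in the two worlds.

The total mass $\kappa'$ of $\mathbb M$ is at least $\kappa$, since discarding observations cannot decrease the overlap. The marginal of $\mathbb M$ on the auxiliary variables and $(\mathbf y,v^\omega)$ is dominated by their law in world $\omega$. Moreover, $\bar p_i$ is common to both worlds. Thus (7) and the triangle inequality give
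$$\int\mathrm{TV}(p^0_{s_{t+1}},p^1_{s_{t+1}})^2\,d\mathbb M\le\frac{4k\log q}{\rho N}.\tag{8}$$

**Applying Lemma 1.** Given $(T,\mathbf y)$, the rounded patterns of $v^0,v^1$ have a product law $\nu$ on $H^0\times H^1$. By Lemma 1 and the choice of $k$, the event that $\nu^{(j)}$ is not matched has $\mathbb M$-mass at least $\kappa'/2$.

On this event, more than $\rho N$ indices violate (2) for $\nu^{(j)}$. Since $t<\rho N/2$, more than $\rho N/2$ of them lie outside $T$. For $i\notin T$, the win probabilities of $p_i^\omega$ are the posterior expectations of $F(v_i)$. By (1), these are within $\theta/2$ of $F(\nu_i^{(j),\omega})$. Each violating index outside $T$ therefore has $\mathrm{TV}(p_i^0,p_i^1)\ge\pi\theta$.

The index $s_{t+1}$ is uniform outside $T$, given $T$, $\mathbf y$ and the revealed values. So the left side of (8) is at least $(\kappa'/2)(\rho/2)\pi^2\theta^2$. This proves the lemma. □

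**Completing the proof.** Take $N=\lceil C_0dM^6L^2/(\pi^2\eta^6)\rceil$. We have $\rho^2=\theta^2/(72M)$ and $\log q=O(ML)$. The bound in Lemma 2 is therefore
$$O\!\left(\frac{dM^3L(\log N+M^3L)}{\pi^2\eta^6N}\right).$$
For a large absolute constant $C_0$, it is at most $1/6$. We also have $N\ge1/\rho$ and $2Me^{-2N\theta^2}\le1/6$.

Randomized tests $\chi$ on the finite outcome space form a compact convex set. The minimax theorem and Lemma 2 give
$$\min_\chi\ \sup_{v^0\in\mathcal V^0,\,v^1\in\mathcal V^1}\big(P_{v^0}\chi+P_{v^1}(1-\chi)\big)=\sup_{P^0,P^1}\kappa\le\frac16.$$
Fix a minimizing test for each possible pair $(H^0,H^1)$. If exactly one of these sets is empty, output the index of the other. If both are empty, output $0$. The pair $(H^0,H^1)$ is a finite-valued function of the contexts, and it is measurable by the countability assumption.

Consider a population with mean in $R_\omega$. By Hoeffding's inequality and (1), its vector $(u(x_i))_i$ lies in $\mathcal V^\omega$ with probability at least $5/6$. Conditional on any such contexts, the test errs with probability at most $1/6$. Its total error is at most $1/3$, and a majority vote over $O(\log(1/\delta))$ independent runs reduces this to $\delta$. □

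### B.3 Proof of Theorem 3

**Lemma 3.** *Let $R_0,R_1\subseteq V$ be compact.*

*(a) If $(R_0\times R_1)\cap\Gamma(\mathcal H)=\emptyset$, the two sets can be distinguished with any positive error using finitely many comparisons.*

*(b) If $(m^0,m^1)\in\Gamma(\mathcal H)$ and each $R_\omega$ contains a neighborhood of $m^\omega$ in $V$, every test has worst-case error at least $1/2$.*

*Proof.* For (a), we may assume that both sets are nonempty. There are $\eta\in(0,1)$ and $d_0$ such that no $(d,\eta)$-twin with $d\ge d_0$ has means within $2\eta$ of $R_0,R_1$. Otherwise compactness would give a point of $\Gamma(\mathcal H)$ in $R_0\times R_1$.

Cover each $R_\omega$ by finitely many closed boxes in $V$ that meet it and have diameter at most $\eta$. Theorem 2 distinguishes each box of the first cover from each box of the second. Run all these tests with sufficiently small error, and output $0$ exactly when some box of the first cover wins all its tests. With high probability, a box containing the true mean wins all its tests, and the output is then correct.

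For (b), fix the sample size and a small $r>0$. Apply Theorem 1 along a sequence of twins defining $(m^0,m^1)$. The lower bound tends to $1/2$. □

*Proof of Theorem 3(i).* Let $s$ be the stated supremum. For a ranking $\sigma$, let $R_\sigma$ be the compact set of vectors that $\sigma$ sorts with separation at least $\Delta$.

If $\Delta>s$, Lemma 3(a) distinguishes every two of these sets. Running all the tests recovers the target ranking, and hence the error of any reported ranking.

If $0<\Delta<s$, some $(m^0,m^1)\in\Gamma(\mathcal H)$ has different rankings $\sigma^0,\sigma^1$ and both separations greater than $\Delta$. Lemma 3(b) applies to $R_{\sigma^0},R_{\sigma^1}$. The reported ranking $\sigma^0$ has error zero on the first set and at least $1/\binom M2$ on the second, so it cannot be validated. □

*Proof of Theorem 3(ii).* The function $f_{\rm inv}(\sigma,\cdot)$ is continuous and unchanged by adding a constant vector. If every pair in $\Gamma(\mathcal H)$ differs by a constant vector, Lemma 3(a) applies to $\{f_{\rm inv}\le\varepsilon\}$ and $\{f_{\rm inv}\ge\varepsilon+\gamma\}$. Taking the largest sample size over the finitely many $\sigma$ proves justifiability.

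Conversely, let $(m^0,m^1)\in\Gamma(\mathcal H)$ have nonconstant difference. We find a ranking with different inversion gaps at these two points. Take $\sigma$ sorting $m^0$. If it does not sort $m^1$, it is such a ranking. Otherwise, some adjacent pair in $\sigma$ has different gaps under $m^0$ and $m^1$. Swapping that pair makes its gap the inversion gap under each vector.

Choose $\varepsilon$ and $\varepsilon+\gamma$ strictly between the two values. Lemma 3(b) then rules out a validator. □

### B.4 Proofs of the Corollaries

*Proof of Corollary 1.* If $F(\mu^0)=F(\mu^1)$, repeating this pair on distinct contexts gives exact twins of every length. Conversely, averaging the measures of a $(d,\eta)$-twin gives two measures with the same means as the twin and with $F$ values within $\eta$. The convex hull of $\{(v,F(v)):v\in V\}$ is compact, so passing to the limit proves the formula for $\Gamma(\mathcal H)$.

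For two models, let $s$ maximize $\mathbb Eg$ over laws on $[-1,1]$ with $\mathbb E\psi(g)=0$. A maximizing law and its reflection show that $\Delta^\star\ge s$.

For the reverse inequality, take two laws with equal $\mathbb E\psi(g)$ and with means at least $\Delta$ and at most $-\Delta$. After reflecting and swapping them if necessary, their common value of $\mathbb E\psi(g)$ is nonpositive. Mixing the first law with a point mass at $1$ raises this value to zero without lowering the mean. Hence $\Delta\le s$.

There is one moment constraint, so $s$ is attained on at most two points $-t\le0\le t'$. Apart from the point mass at zero, such a law has mean
$$\psi(t)\frac{t+t'}{\psi(t)+\psi(t')}-t.$$
Since $\psi$ is odd and concave on $[0,1]$, this is positive only if $t'>t$. In that range the slope of the chord from $-t$ to $t'$ decreases with $t'$, so $t'=1$ is optimal. This gives the stated expression. □

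**Lemma 4 (Twins force fat-shattering).** *For every $c\in(0,1]$ there is $\eta_0(c,\beta)>0$ with the following property. If a $(d,\eta)$-twin with $\eta\le\eta_0$ satisfies $|(m_a^0-m_b^0)-(m_a^1-m_b^1)|\ge c$, then $d\le(8/c)\operatorname{fat}_{c/32}(\mathcal H_{ab})$.*

*Proof.* Take $\eta_0=\min\{c/64,\ c\beta/(32\cosh^2(\beta/2))\}$, and call $v_a-v_b$ the gap of $v$. At least $cd/4$ indices $j$ have mean gaps under $\mu_j^0$ and $\mu_j^1$ that differ by at least $c/2$.

At such an index, suppose that the gaps in each support had range at most $c/8$. All gaps in one support would then exceed all gaps in the other by at least $c/4$. The two values of $F_{ab}$ would differ by at least $c\beta/(16\cosh^2(\beta/2))$, contradicting (T1).

So for some $\omega$, at least $cd/8$ of the supports of the $\mu_j^\omega$ have gap range greater than $c/8$. By (T2), their extreme gaps are realized in all combinations, with error at most $2\eta\le c/32$. The corresponding contexts are therefore $c/32$-shattered around the midpoints, and in particular are distinct. □

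*Proof of Corollary 2.* If all the dimensions are finite, Lemma 4 shows that each pair in $\Gamma(\mathcal H)$ differs by a constant vector. Theorem 3(ii) then applies.

Now suppose that $\operatorname{fat}_\alpha(\mathcal H_{ab})=\infty$, and fix $d\ge2$ and $\eta>0$. Take a large shattered set $x_1,\dots,x_D$ with witnesses $u^s\in\mathcal H$, $s\in\{\pm1\}^D$. For uniform $s$, define
$$v_i^\pm=\mathbb E[u^s(x_i)\mid s_i=\pm1].$$
The gaps of $v_i^+$ and $v_i^-$ differ by at least $2\alpha$. By pigeonhole, there is an index set $J$ on which all pairs $(v_i^+,v_i^-)$ are within $\eta$ of each other, with $|J|\to\infty$ as $D\to\infty$.

Choose a uniform $d$-subset $I\subseteq J$. By convexity, $u^{s_I}:=\mathbb E[u^s\mid s_I]$ belongs to $\mathcal H$. For $i\in I$, expand each coordinate of $s\mapsto u^s(x_i)$ in the Fourier basis of the cube. The difference $u^{s_I}(x_i)-v_i^{s_i}$ consists of the terms indexed by sets $S\subseteq I$ with $S\not\subseteq\{i\}$. Given $i\in I$, a fixed $S\not\subseteq\{i\}$ lies in $I$ with probability at most $(d-1)/(|J|-1)$. Parseval's identity gives
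$$\mathbb E_{I,s}\sum_{i\in I}\|u^{s_I}(x_i)-v_i^{s_i}\|_2^2\le\frac{Md^2}{|J|-1}.$$
For large $D$, the right side is below $2^{-d}\eta^2$. Some $I$ then has all these errors at most $\eta$, for all $2^d$ patterns $s_I$.

Let $d\to\infty$ and $\eta\to0$, and pass to a convergent subsequence. We obtain fixed vectors $v^+,v^-$ with different gaps such that $\mathcal H$ realizes all of $\{v^+,v^-\}^d$, to any accuracy, on suitable contexts for every $d$. Averaging with product weights does the same for all $d$-tuples from the segment $v(t)=v^-+t(v^+-v^-)$, $t\in[0,1]$.

The function $t$ is not in the linear span of $1$ and the coordinates of $F(v(t))$ on $[0,1]$. Such an identity would extend analytically to $\mathbb R$, where only one side is bounded. Hence some finitely supported signed measure annihilates this span but not $t$. Its normalized positive and negative parts give measures $\mu^0,\mu^1$ on the segment with $F(\mu^0)=F(\mu^1)$ and different mean gaps.

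Their means form a point of $\Gamma(\mathcal H)$, so the inversion gap is not justifiable by Theorem 3(ii). □

### B.5 Proof of Proposition 1

Let $c$ solve $\psi(c)=\psi(1)/2$. Strict concavity gives $0<c<1/2$. Put $r=(1/2-c)/4$. Let $R_0$ consist of the vectors with gap at most $c+r$, and $R_1$ of those with gap at least $1/2-r$.

Both classes contain the constant gap $c$. The first has context space $[k]$ and also contains all $\{0,1\}$-valued gaps. The second has context space $\mathbb F_2^k$ and also contains all parities $g_w(x)=\langle w,x\rangle\bmod2$.

The point mass at $c$ and the uniform law on $\{0,1\}$ have the same win probability $p=1/2+\psi(1)/4$. They form a $(k,0)$-twin on $[k]$ in the first class and on the standard basis in the second. This proves (i). Each class has at most $2^k+1$ members, so its fat-shattering dimension is at most $k$ at every scale. Lemma 4 gives (ii) for sufficiently small $\eta$.

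**The first class.** Under any distribution on $[k]$, a batch of $O(\sqrt k)$ comparisons contains a repeated context with probability at least $1/2$. For the first repeat, let $y,y'$ indicate wins of $a$. Given the contexts, $(y-p)(y'-p)$ has mean zero under the constant gap and mean $(\psi(1)/4)^2$ under every binary gap.

A constant number of batches distinguishes these cases. In the first case the mean gap is $c$. In the second it is $(2\bar p-1)/\psi(1)$, where $\bar p$ is the pooled win probability. A constant number of further comparisons estimates this accurately enough.

**The second class.** Take $\mathcal D$ uniform, and compare the constant gap with $g_w$ for a uniform nonzero $w$. Let $\mathcal L_w$ be the likelihood ratio of one comparison, and let $p_w(x)$ be the win probability under $g_w$. Under the constant gap,
$$\mathbb E[\mathcal L_w\mathcal L_{w'}]=1+\frac{\mathbb E_x[(p_w(x)-p)(p_{w'}(x)-p)]}{p(1-p)}.$$
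This equals $1$ for $w\ne w'$, by orthogonality of parities, and is at most $2$ for $w=w'$. The $\chi^2$ divergence of the mixture from the constant-gap law after $n$ comparisons is thus at most $2^n/(2^k-1)$. Error $1/3$ requires total variation at least $1/3$, and hence $\chi^2\ge4/9$. It follows that $n\ge k-3$. □

### B.6 Proof of Theorem 4

A *partial concept* is a map into $\{0,1,\star\}$. A class of partial concepts shatters a set if it realizes every $\{0,1\}$-pattern on it, and its VC dimension is the largest size of such a set. A *disambiguation* is a set of $\{0,1\}$-valued functions containing, for each concept $h$ in the class, a function that agrees with $h$ wherever $h\ne\star$. We use three published results.

* **(F1)** There are partial concept classes $\mathcal C_n$ on $n$ points with VC dimension $1$, all of whose disambiguations have size at least $n^{(\log n)^{1-o(1)}}$ (Alon et al., 2021).
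* **(F2)** A bounded function class whose empirical means converge uniformly over the class and over all distributions has finite fat-shattering dimension at every scale (Alon et al., 1997).
* **(F3)** Suppose that a $[-1,1]$-valued class has finite fat-shattering dimension at every scale. At any fixed radius, its restrictions to $n$ points have sup-norm covers of size $\exp(O(\log^{3/2}n))$ (Rudelson and Vershynin, 2006, inequality (1.4) with $\varepsilon=1/2$).

**Construction.** Place the classes $\mathcal C_n$ on disjoint sets $\mathcal X_n$, and extend each concept by $\star$ outside its own set. Let $\mathcal C$ be their union together with the everywhere-$\star$ concept. Its VC dimension is $1$. Add one context $x_0$, and let $\mathcal H$ consist of the gaps
$$g_h(x_0)=-1,\qquad g_h(x)=\begin{cases}1&h(x)=1,\\-1/2&h(x)=0,\\0&h(x)=\star,\end{cases}\qquad h\in\mathcal C.$$

**Proof of (i).** Consider a $(d,\eta)$-twin with $\eta<1/8$. By (T2), every gap in its supports is within $2\eta$ of a unique element of $\{-1,-1/2,0,1\}$. Round it to that element.

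At an index with context $x_0$, both rounded measures are the point mass at $-1$. At other indices the value $-1$ does not occur. For each $\omega$, at most one index has both $1$ and $-1/2$ in its rounded support, since two such indices would give a shattered pair for $\mathcal C$.

Apart from at most two indices, each remaining rounded measure is therefore supported on $\{0,1\}$ or on $\{-1/2,0\}$. Every such measure satisfies $\mathbb Eg=G(\mathbb E\psi(g))$ for the Lipschitz function
$$G(p)=\begin{cases}p/\psi(1)&p\ge0,\\p/(2\psi(1/2))&p<0.\end{cases}$$
By (T1), the two mean gaps of the twin differ by at most $O_\beta(\eta)+4/d$. Every pair in $\Gamma(\mathcal H)$ thus has equal gaps, and Theorem 3 proves (i).

**Proof of (ii).** Set
$$\alpha=\frac{\psi(1/2)}{\psi(1)+\psi(1/2)},\qquad g_0=\frac{3\alpha-1}2,\qquad\Delta=\frac{g_0}{2+g_0}.$$
Since $\psi(1)<2\psi(1/2)$, we have $g_0>0$.

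Let $h\in\mathcal C_n$ take both values $0$ and $1$. For distributions $\mathcal D_1$ on $h^{-1}(1)$ and $\mathcal D_0$ on $h^{-1}(0)$, put
$$\mathcal D=\Delta\,\delta_{x_0}+(1-\Delta)\big(\alpha\mathcal D_1+(1-\alpha)\mathcal D_0\big).$$
Let $\mathcal P^+$ use $g_h$ and let $\mathcal P^-$ use the everywhere-$\star$ concept, both with context law $\mathcal D$. Their mean gaps are $(1-\Delta)g_0-\Delta=\Delta$ and $-\Delta$.

For $\phi\in\Phi$, let $\phi^a(x)$ be its average over the ordered pair when the context is $x$ and $a$ wins. Define $\phi^b$ likewise, and put $\phi'=(\phi^a-\phi^b)/2$. At a context with gap $g$, the conditional mean of $\phi$ is $(\phi^a+\phi^b)/2+\psi(g)\phi'$. Using $\alpha\psi(1)=(1-\alpha)\psi(1/2)$, we obtain
$$\mathbb E_{\mathcal P^+}\phi-\mathbb E_{\mathcal P^-}\phi=(1-\Delta)\alpha\psi(1)\big(\mathbb E_{\mathcal D_1}\phi'-\mathbb E_{\mathcal D_0}\phi'\big).\tag{9}$$

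The family $\{\phi^a\}$ is uniformly convergent. To see this, apply the hypothesis on $\Phi$ to laws under which $a$ always wins, and use Jensen's inequality conditionally on the contexts. The same holds for $\{\phi^b\}$, and hence for $\mathcal F=\operatorname{conv}\{\pm\phi':\phi\in\Phi\}$. By (F2), the bound (F3) applies to $\mathcal F$.

Suppose that (ii) fails for $\Phi$ and some $\varepsilon$, which we may take in $(0,1)$. By (9), for every $h$ as above,
$$\min_{\mathcal D_0,\mathcal D_1}\ \sup_{f\in\mathcal F}\big(\mathbb E_{\mathcal D_1}f-\mathbb E_{\mathcal D_0}f\big)\ge\varepsilon.$$
By the minimax theorem, some $f\in\mathcal F$ satisfies
$$\min_{h(x)=1}f(x)-\max_{h(x)=0}f(x)\ge\varepsilon/2.$$

Replace $f$ by a nearest member of an $\varepsilon/8$-cover of $\mathcal F$ on $\mathcal X_n$. The separation remains at least $\varepsilon/4$. Thresholding at a suitable multiple of $\varepsilon/8$ in $[-2,2]$ then gives a binary function extending $h$.

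All these thresholded functions, together with the two constant functions, form a disambiguation of $\mathcal C_n$. By (F3), its size is $\exp(O(\log^{3/2}n))$. For large $n$ this contradicts (F1). □
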